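# On Approximation of Bookmark Assignments with Few Links

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $G=(V,E)$ be a rooted directed acyclic graph with access probabilities on its nodes. The bookmark assignment problem asks for $k$ shortcuts from the root that save the largest expected number of steps. Its approximation threshold is $1-1/e$. This paper studies how far that factor can be improved when there are at most $s$ links per bookmark, that is, $|E|\le sk$. A randomized polynomial time algorithm exceeds $1-1/e$ in expectation by $\Omega(s^{-1/2}/\log s)$. For each fixed depth $D\ge3$, its exponent $1/2$ drops to $(1-3^{2-D})/2$. Assuming the Unique Games Conjecture and $\mathcal{NP}\not\subseteq\mathcal{BPP}$, the exponent cannot be smaller than $(D-2)/(2D-3)$ at depth $D$, or smaller than $1/2$ in general. Under these assumptions, the best improvement for large constant $s$ is therefore $s^{-1/3}$ at depth three and $s^{-1/2}$ at unrestricted depth, up to polylogarithmic factors, and the fixed depths form an infinite hierarchy between the two.

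## 1 Introduction

### 1.1 Motivation and Formulation

A web site can be modeled by a directed acyclic graph (DAG) $G=(V,E)$ in which every page is reachable from a home page $r$. Page $v$ is requested with probability $p_v$, and $d(v)$ is its distance from $r$. The *depth* of $G$ is $\max_v d(v)$. A *bookmark* to $b$ is a new link $(r,b)$. If $d_B(v)$ is the distance of $v$ after all nodes of $B$ have been bookmarked, the *gain* of $B$ is

$$g(B)=\sum_{v\in V}p_v\,(d(v)-d_B(v)).$$

**$k$-Bookmark Assignment Problem ($k$-BAP):**
INSTANCE: A rooted DAG $G$, probabilities $p_v$, and an integer $1\le k\le |V|$.
GOAL: Choose a set $B$ of $k$ nodes with maximum gain.

The known hard instances encode a set system by spending one link on each membership of an element in a set. A deep site can be more economical, because one link can serve many pairs of pages. We ask how many links are needed to make the problem hard, and how much depth helps.

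### 1.2 Previous and Our Results

Asahiro, Miyano, Murata and Ono [2] showed that the greedy algorithm has ratio $1-1/e$ for $k$-BAP. They ruled out a better constant unless $\mathcal{NP}\subseteq\mathcal{DTIME}(N^{O(\log\log N)})$, by a reduction from maximum coverage. With Feige's theorem [5], their reduction needs only $\mathcal P\ne\mathcal{NP}$.

For $|E|\le sk$, the best earlier guarantee that we know follows from submodular maximization with a large budget. Filmus, Schwartz and Smal [7], building on [6], give the ratio $1-(1-k/|V|)^{|V|/k}$, which is $1-1/e+\Omega(1/s)$. They also show that this order is optimal for general submodular functions given by a value oracle.

Call the amount by which an expected ratio exceeds $1-1/e$ the *advantage*. We obtain the following results for instances with $|E|\le sk$.

**(Approximability)** One randomized polynomial time algorithm attains all the advantages in the middle column below, for every $s\ge2$.

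**(Inapproximability)** Assume the Unique Games Conjecture (UGC) and $\mathcal{NP}\not\subseteq\mathcal{BPP}$. For every sufficiently large constant $s$, the right column bounds the advantage guaranteed by any randomized polynomial time algorithm.

| Depth | Attained | Conditional limit |
|---|---|---|
| $3$ | $\Omega(s^{-1/3}/\log s)$ | $O(s^{-1/3}\log^{2/3}s)$ |
| $L+2$, fixed $L\ge1$ | $\Omega_L(s^{-(1-3^{-L})/2}/\log s)$ | $O_L\big((\log^2 s/s)^{L/(2L+1)}\big)$ |
| unrestricted | $\Omega(s^{-1/2}/\log s)$ | $O(s^{-1/2}\log^{3/2}s)$ |

The exponents match in the first and last rows. They do not match for fixed depths of four or more. They do show, under the same assumptions, that every fixed depth is polynomially easier than some larger fixed depth.

### 1.3 Related Work

Ageev and Sviridenko [1] obtain the ratio $1-(1-1/f)^f$ for maximum coverage when every element lies in at most $f$ sets. Barak et al. [3] obtain inverse square root advantages over a random assignment for several constraint satisfaction problems of bounded degree. As in their work, we fix part of a solution at random and exploit its fluctuations with the other part. Our relaxation is the Poisson rounding objective of Dughmi, Roughgarden and Yan [4].

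The lower bound uses three known ideas: Feige's coverage gadget [5], the long code analysis of [12, 15], and Trevisan's degree reduction by random cloning [18]. The additional ingredient is a random layered network that shares links among the elements of a gadget while preserving soundness.

### 1.4 Organization

Section 2 gives the algorithm and its analysis. Section 3 proves the lower bounds, and Section 4 lists the remaining questions.

## 2 Approximation Guarantee of a Two-Stage Algorithm

Let $N(v,\rho)$ be the set of nodes having a path of length at most $\rho$ to $v$. An *item* is a pair $i=(v,\rho)$ with integer $0\le\rho\le d(v)-2$. It has weight $w_i=p_v$ and set $N_i=N(v,\rho)$. Since $d_B(v)=\min\{d(v),1+\mathrm{dist}(B,v)\}$, the gain of $B$ is the total weight of the items whose sets meet $B$.

For a multiset $R$ of nodes, let $u_i$ be the indicator of $R\cap N_i=\emptyset$. For $y\in\mathbb R_{\ge0}^V$, write $y(S)=\sum_{c\in S}y_c$ and define the concave functions

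$$\Phi_R(y)=\sum_i w_i\big(1-u_ie^{-y(N_i)}\big),\qquad \Phi=\Phi_\emptyset .$$

If $y(V)$ is an integer, adding $y(V)$ independent samples from $y/y(V)$ to $R$ gives expected gain at least $\Phi_R(y)$. Let $g^*$ be the optimal gain, which we may assume is positive.

**Algorithm TwoStage:**

1. Find $x\ge0$ with $x(V)=k$ and $k\max_c\partial_c\Phi(x)\le\sum_c x_c\partial_c\Phi(x)+g^*/k$.
2. Put $R_c$ copies of each node $c$ into $R$, where the $R_c$ are independent Poisson variables with means $x_c/2$.
3. If $|R|\le k$, maximize $\Phi_R(y)$ subject to $y(V)=k-|R|$, up to error $g^*/k$, and complete $R$ by sampling from $y$. Otherwise discard $R$.
4. Output the better of this solution and the greedy solution, padded to $k$ nodes.

The Frank–Wolfe method [9] performs Steps 1 and 3 in polynomial time, because $\sum_iw_i\le|V|g^*$ and the greedy solution estimates $g^*$. Numerical errors can be kept below $g^*/k$.

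**Theorem 1.** *Let $s\ge2$ and $|E|\le sk$. The expected ratio of* TwoStage *is at least*

*(i) $1-1/e+\Omega(s^{-1/2}/\log s)$ on every DAG, and*

*(ii) $1-1/e+\Omega_L(s^{-(1-3^{-L})/2}/\log s)$ if the depth is at most $L+2$, where $L\ge1$.*

We first fix notation. Scale the weights so that $g^*=1$, and let $\varepsilon$ be the advantage of TwoStage on the given instance. The greedy ratio is at least $1-(1-1/k)^k$ [16], so

$$1/k=O(\varepsilon).\tag{1}$$

We may assume that $\varepsilon$ is below a small absolute constant. Put

$$\ell=\lceil\ln(1/\varepsilon)\rceil,\qquad \eta=\frac1{200e\ell},\qquad \theta=\varepsilon/\eta .$$

Let $X_i=x(N_i)$. Item $i$ is *small* if $X_i\le2$, and *central* if $1/2\le X_i\le2$. If page $v$ has central items, let $W_v$ be their total weight. Their sets are nested, and we call the smallest $K_v$ and the largest $K_v^+$. Draw a random pair $(v,c)$ with $c\in K_v$, with probability $W_vx_c/Z$, where $Z$ is the normalizing constant. Proposition 2 will show that $Z\ge1/4$.

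**Definition 1.** *A* gate *is a function $\gamma$ of the random pair, with a set $C_\gamma$ for each of its values, such that $c\in C_\gamma\subseteq K_v$ always holds. Its* density *is $\varphi_\gamma(a)=\Pr[c=a\mid\gamma]/x_a$. It is a $(P,Q,\alpha)$-gate if there are sets $Y_\gamma\subseteq C_\gamma$ with*

$$\varphi_\gamma\le P\text{ on }Y_\gamma,\qquad \sum_\gamma x(Y_\gamma)\le Q,\qquad \Pr[c\in Y_\gamma]\ge\alpha .$$

*Proof of Theorem 1.* We use two facts shown later. Lemma 2 gives

$$\mathbb E\min\{x_c,1\}=O(\theta).\tag{2}$$

Lemma 3 says that the existence of a $(P,Q,\alpha)$-gate with $P\ge1$ implies

$$\theta=\Omega_\alpha\Big(\min\Big\{P^{-3},\sqrt{k/(QP^3)}\Big\}\Big).\tag{3}$$

(i) Taking $\gamma=v$ and $Y_v=C_v=K_v$ gives a $(2,2|V|,1)$-gate. As $|V|\le|E|+1$, we get $\theta=\Omega(s^{-1/2})$.

(ii) We trace a shortest path from $c$ to $v$ backwards. Let $\gamma_0=(v,\rho)$ be an item with set $K_v$, so that $\rho\le L$. Given $\gamma_t=(u,\rho')$, put $\gamma_{t+1}=(c,0)$ if $u=c$. Otherwise put $\gamma_{t+1}=(u',\rho'-1)$, where $u'$ precedes $u$ on a fixed shortest path from $c$ to $u$.

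Each $\gamma_t$ is a gate with $C_{(u,\rho')}=N(u,\rho')$, and $\gamma_L=(c,0)$. The pair $(\gamma_t,\gamma_{t+1})$ has at most $(L+1)(|E|+|V|)=O_L(sk)$ possible values. Let $\phi_t$ be the density of $\gamma_t$ evaluated at the drawn node $c$. Then $\phi_0\le2$ and $\phi_L=1/x_c$. Set

$$\theta_0=s^{-(1-3^{-L})/2},\qquad P_t=2s^{(3^t-1)/(2\cdot3^L)}.$$

Thus $P_0=2$, $P_L=2/\theta_0$, and $P_{t+1}=s\theta_0^2P_t^3/4$.

If $\Pr[\phi_L\le P_L]\ge1/2$, then (2) gives $\theta=\Omega(\theta_0)$. Otherwise, for some $t<L$, the event

$$\phi_t\le P_t\quad\text{and}\quad\phi_{t+1}>P_{t+1}$$

has probability at least $1/(2L)$. Let $Y_\gamma$ consist of the nodes $c$ for which this event can occur with $\gamma_t=\gamma$. For each value of $\gamma_{t+1}$, the nodes of density above $P_{t+1}$ have total $x$-mass at most $1/P_{t+1}$. Hence $\gamma_t$ is a $(P_t,\,O_L(sk/P_{t+1}),\,1/(2L))$-gate. Since $P_t^3\le4P_L$, both terms in (3) are $\Omega_L(\theta_0)$.

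Finally, $\theta=\Theta(\varepsilon\ln(1/\varepsilon))$. The bound in (i) gives $\ln(1/\varepsilon)=O(\log s)$, so $\varepsilon=\Omega(\theta/\log s)$ in both cases. □

We now prove (2) and (3). From here on, vectors are indexed by the support of $x$, with inner product $\langle f,f'\rangle=\sum_cx_cf_cf'_c$ and mean $\bar f=\langle f,\mathbf 1\rangle/k$. A kernel $M(a,b)$ acts by $(Mf)_a=\sum_bx_bM(a,b)f_b$. Define

$$H(a,b)=\sum_{i\text{ small}:\ a,b\in N_i}w_i,\qquad \mu_c=\sum_{i\text{ small}:\ c\in N_i}w_ie^{-X_i/2}u_i .$$

The operator $H$ is positive semidefinite, since $\langle f,Hf\rangle=\sum_{i\text{ small}}w_i\langle f,\mathbf 1_{N_i}\rangle^2$.

Fix an optimal solution. Let $\delta_i=1/e-X_ie^{-X_i}$ if it meets $N_i$, and $\delta_i=1-(1+X_i)e^{-X_i}$ otherwise. Put $\Delta=\sum_iw_i\delta_i$. All $\delta_i$ are nonnegative. Moreover, $\delta_i\ge1/20$ if $i$ is not small, or if $i$ is met by the optimal solution and is not central.

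**Proposition 1.** *We have $\Phi(x)\ge1-1/e+\Delta-1/k$. Also $0\le\mu_c\le H(c,c)\le15/k$ and $\|H\|\le30/k$.*

*Proof.* Let $o_i$ indicate that the optimal solution meets $N_i$. Summing $\partial_c\Phi(x)$ over that solution and using Step 1 gives $\sum_iw_i(o_i-X_i)e^{-X_i}\le1/k$. Adding $\Phi(x)$ to the left side gives exactly $1-1/e+\Delta$.

Next, $\sum_iw_iX_ie^{-X_i}\le\Phi(x)\le1$. Hence $\partial_c\Phi(x)\le2/k$, and $H(c,c)\le2e^2/k$. Finally, each row sum $\sum_bx_bH(a,b)$ is at most $2H(a,a)$. □

A *test* is a random vector $\xi$, defined jointly with $R$, such that $\mathbb E\xi_c=0$ and $(\mathbb E|\xi_c|^t)^{1/t}\le t$ for all $c$ and $t\ge2$. A test correlated with $\mu$ supplies a good choice of $y$ in Step 3.

**Lemma 1 (perturbation).** *We have $\Delta=O(\varepsilon)$, and every test satisfies*

$$\mathbb E\langle\mu,\xi\rangle\le O(\theta)+O(\eta)\,\mathbb E\big[\langle\xi,H\xi\rangle+\bar\xi^{\,2}\big].$$

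*Proof.* Let $\zeta_c$ be $\eta\xi_c$ clipped to $[-0.01,0.01]$. Then

$$\mathbb E(\zeta_c-\eta\xi_c)^2\le\mathbb E(100\eta\xi_c)^{2\ell}\le e^{-2\ell}\le\varepsilon^2.\tag{4}$$

The variable $\kappa_0=|R|/k-1/2$ has mean zero and variance $1/(2k)$. Let $\kappa_1$ be $\kappa_0$ clipped to the same interval, and put

$$\kappa=\kappa_1+\bar\zeta,\qquad z=\zeta-\kappa\mathbf 1,\qquad y_c=x_c(1/2+z_c).$$

Here $|z_c|\le0.03$. If $\kappa_1=\kappa_0$, then $y$ is feasible in Step 3. In every case, $\Phi_R(y)\le g(R)+\Phi(x)\le2+|R|/k$. By the variance bound, the event $\kappa_1\ne\kappa_0$ contributes $O(1/k)$ to $\mathbb E\Phi_R(y)$. Thus

$$1-1/e+\varepsilon\ge\mathbb E\Phi_R(y)-O(1/k).\tag{5}$$

We have $\mathbb E\Phi_R(x/2)=\Phi(x)$ and

$$\Phi_R(y)-\Phi_R(x/2)=\sum_iw_iu_ie^{-X_i/2}\big(1-e^{-\langle z,\mathbf 1_{N_i}\rangle}\big).$$

An item that is not small loses at most $w_ie^{-X_i}(e^{0.03X_i}-1)\le w_i/40$ in expectation. These items lose at most $\Delta/2$ in total. Since $1-e^{-t}\ge t-t^2$ for $|t|\le1$, the small items contribute at least $\langle\mu,z\rangle-\langle z,Hz\rangle$.

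By (1), (4) and Proposition 1,

$$|\mathbb E\kappa|=O(\varepsilon),\qquad \mathbb E\kappa^2=O(\varepsilon+\eta^2\mathbb E\bar\xi^{\,2}),$$

$$\mathbb E\langle\mu,\zeta\rangle\ge\eta\,\mathbb E\langle\mu,\xi\rangle-15\varepsilon,\qquad \mathbb E\langle z,Hz\rangle=O\big(\varepsilon+\mathbb E\kappa^2+\eta^2\mathbb E\langle\xi,H\xi\rangle\big).$$

It remains to bound $\mathbb E[\kappa F]$, where $F=\langle\mu,\mathbf 1\rangle\in[0,15]$. As $0\le\mathrm{Cov}(u_i,u_{i'})\le x(N_i\cap N_{i'})$ and $X_ie^{-X_i/2}\le1$, we have

$$\mathrm{Var}\,F\le\sum_cx_cH(c,c)^2=O(1/k).$$

Hence $\mathbb E[\kappa F]\le15|\mathbb E\kappa|+\mathbb E\kappa^2+O(1/k)$. Substituting these estimates in (5) gives

$$\Delta/2+\eta\,\mathbb E\langle\mu,\xi\rangle\le O(\varepsilon)+O(\eta^2)\,\mathbb E\big[\langle\xi,H\xi\rangle+\bar\xi^{\,2}\big].$$

Take $\xi=0$ for the first claim, and divide by $\eta$ for the second. □

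**Proposition 2.** *We have $Z\ge1/4$ and $\sum_{v:\,a,b\in K_v}W_v/Z\le4H(a,b)$. In particular, $\Pr[c=a]\le4x_aH(a,a)\le60x_a/k$.*

*Proof.* The central items weigh at least $1-20\Delta\ge1/2$, and $x(K_v)\ge1/2$. This bounds $Z$. The rest holds because every central item of $v$ is small and its set contains $K_v$. □

**Lemma 2 (linear tests).** *Bound (2) holds. Moreover, for each $\beta\in(0,1)$ there is a set $U$ with $x(V\setminus U)\le\beta k$ such that every positive semidefinite $S$ supported on $U$ satisfies*

$$\mathrm{tr}(HS)\le O(\theta)\Big(\|S\|+\frac{\mathrm{tr}\,S}{\beta k}\Big).\tag{6}$$

*Proof.* Let $0\preceq M\preceq I$ with $M(c,c)\le1$ for all $c$. Then $|M(a,c)|\le1$ and $\sum_ax_aM(a,c)^2\le1$. Put

$$\xi_c=-\sum_aM(a,c)(R_a-x_a/2).$$

The Poisson moment generating function gives $\mathbb Ee^{|\xi_c|}\le3$. Since $|a|^t\le(t/e)^te^{|a|}$ for real $a$, the vector $\xi$ is a test.

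The expectation $\mathbb E[u_i(R_a-x_a/2)]$ is $-x_ae^{-X_i/2}/2$ if $a\in N_i$, and is zero otherwise. Therefore

$$\mathbb E\langle\mu,\xi\rangle=\frac12\sum_{i\text{ small}}w_ie^{-X_i}\langle\mathbf 1_{N_i},M\mathbf 1_{N_i}\rangle\ge\frac{\mathrm{tr}(HM)}{2e^2}.$$

For any fixed $f$, we have $\mathbb E\langle\xi,f\rangle^2=\|Mf\|^2/2\le\langle f,Mf\rangle$. Hence $\mathbb E\langle\xi,H\xi\rangle\le\mathrm{tr}(HM)$ and $\mathbb E\bar\xi^{\,2}\le1/k$. As $\eta$ is small, Lemma 1 yields $\mathrm{tr}(HM)=O(\theta)$.

Taking the diagonal kernel $M(c,c)=\min\{1,1/x_c\}$ and using Proposition 2 gives (2).

Next apply Lagrangian duality to the constraints $M(c,c)\le1$, which $M=0$ satisfies strictly. We get numbers $\lambda_c\ge0$ such that

$$\sum_cx_c\lambda_c+\max_{0\preceq M\preceq I}\mathrm{tr}\big((H-\Lambda)M\big)=O(\theta),$$

where $\Lambda$ multiplies coordinate $c$ by $\lambda_c$. Both terms are nonnegative. By Markov's inequality, $\lambda_c=O(\theta/(\beta k))$ on a set $U$ with $x(V\setminus U)\le\beta k$. Writing $H=(H-\Lambda)+\Lambda$ gives (6). □

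**Lemma 3 (quadratic tests).** *If a $(P,Q,\alpha)$-gate exists and $P\ge1$, then (3) holds.*

*Proof.* Constants in this proof may depend on $\alpha$. We may assume $\theta P^3\le1$.

*Step 1: Light pairs.* Take $U$ from Lemma 2 with $\beta=\alpha/120$. Replace $Y_\gamma$ by $Y_\gamma\cap U$, and reset $\varphi_\gamma$ to zero outside this set. Then $\langle\varphi_\gamma,\mathbf 1\rangle\le1$, and Proposition 2 gives $\mathbb E_\gamma\langle\varphi_\gamma,\mathbf 1\rangle\ge\alpha/2$.

The kernel $S(a,b)=\mathbb E_\gamma[\varphi_\gamma(a)\varphi_\gamma(b)]$ is positive semidefinite. Its trace is at most $P$, and its row sums are at most $60/k$. Bounding $\varphi_\gamma(a)$ by $P\cdot\mathbf 1[a\in C_\gamma]$ and using Proposition 2 gives $S(a,b)\le4P\,H(a,b)$. By (6),

$$\mathrm{tr}(HS)=O(\theta P/k),\qquad \mathrm{tr}\,S^2\le4P\,\mathrm{tr}(HS)=O(1/k).\tag{7}$$

Call $(a,b)$ *light* if $H(a,b)\le h$, where $h$ is a sufficiently large constant times $\theta P/k$. By (7), the other pairs contribute at most $\alpha^3/16$ to $\sum_{a,b} x_ax_bS(a,b)$. Define

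$$t_{ab}(c)=P^{-2}\,\mathbb E_\gamma[\varphi_\gamma(a)\varphi_\gamma(b)\varphi_\gamma(c)]$$

for light pairs, and $t_{ab}(c)=0$ otherwise. Since $\mathbb E_\gamma\langle\varphi_\gamma,\mathbf 1\rangle^3\ge\alpha^3/8$,

$$\frac{\alpha^3}{16P^2}\le\sum_{a,b,c}x_ax_bx_c\,t_{ab}(c)\le\frac1{P^2}.\tag{8}$$

We also have $t_{ab}(c)\le4h$ and $\sum_bx_bt_{ab}(c)\le S(a,c)/P^2$.

*Step 2: A pool of candidates.* Generate $R$ in two steps. First draw a *pool* containing a Poisson number of copies of each node $a$, with mean $x_a$. Give the copies independent uniform signs $\sigma_a$, and let $R$ consist of the negative copies.

Let $n_i$ be the number of pool members in $N_i$. Below, $j=\{a,b\}$ ranges over the light pairs of distinct pool members. The indicator $u_i$ is the product of $(1+\sigma_a)/2$ over the pool members in $N_i$. So the Fourier coefficient of $\sigma_a\sigma_b$ in $\mu_c$ is

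$$T_j(c)=\sum_{i\text{ small}:\ a,b,c\in N_i}w_ie^{-X_i/2}2^{-n_i}.$$

By Cauchy–Schwarz, lightness, and $\binom{n_i}2 4^{-n_i}\le1$, every vector $f$ satisfies

$$\sum_j\langle T_j,f\rangle^2\le h\langle f,Hf\rangle.\tag{9}$$

*Step 3: The coefficients are large.* We claim that there is a constant $\beta'>0$ such that, with probability $\Omega(1)$ over the pool,

$$\sum_j\|T_j\mathbf 1_{U'}\|^2=\Omega\Big(\frac1{QP^2}\Big)\quad\text{for all }U'\subseteq U\text{ with }x(U\setminus U')\le\beta'k.\tag{10}$$

Put $\psi(\gamma,j)=\varphi_\gamma(a)\varphi_\gamma(b)/P^2\in[0,1]$, and

$$A(\gamma,c)=\mathbf 1[c\in Y_\gamma]\sum_{v:\ \gamma(v,c)=\gamma}\frac{W_v}Z\,2^{-|\mathrm{pool}\,\cap K_v^+|},\qquad \Psi(c)=\sum_{j,\gamma}A(\gamma,c)\psi(\gamma,j).$$

Without the powers of two, $A(\gamma,c)$ would equal $\Pr[\gamma]\varphi_\gamma(c)$. Hence $\Psi(c)\le\sum_jt_j(c)$. After two prescribed members are added to the pool, each power of two has expectation at least $1/(4e)$. The Mecke formula for Poisson processes [14] and (8) thus give $\mathbb E\langle\Psi,\mathbf 1\rangle=\Omega(P^{-2})$.

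For the second moment, two pairs share zero, one or two members. The same formula gives

$$\mathbb E\Psi(c)^2\le\Big(\sum_{a,b}x_ax_bt_{ab}(c)\Big)^2+\sum_ax_a\Big(\sum_bx_bt_{ab}(c)\Big)^2+\sum_{a,b}x_ax_bt_{ab}(c)^2 .$$

Sum over $c$ with weights $x_c$. By Step 1 and $\theta P^3\le1$,

$$\mathbb E\|\Psi\|^2\le\frac{60^2}{kP^4}+\frac{\mathrm{tr}\,S^2}{P^4}+\frac{4h}{P^2}=O\Big(\frac1{kP^4}\Big).$$

Also $\langle\Psi,\mathbf 1\rangle^2\le k\|\Psi\|^2$ and $\mathbb E\sum_{j,\gamma}x(Y_\gamma)\psi(\gamma,j)\le Q/P^2$. By the Paley–Zygmund and Markov inequalities, the following hold together with probability $\Omega(1)$:

$$\langle\Psi,\mathbf 1\rangle=\Omega(P^{-2}),\qquad\|\Psi\|=O(k^{-1/2}P^{-2}),\qquad\sum_{j,\gamma}x(Y_\gamma)\psi(\gamma,j)=O(Q/P^2).$$

The vector $\Psi$ is supported on $U$, and deleting mass $\beta'k$ lowers its sum by at most $\sqrt{\beta'k}\,\|\Psi\|$. For small $\beta'$ we therefore have $\langle\Psi,\mathbf 1_{U'}\rangle=\Omega(P^{-2})$. Cauchy–Schwarz now gives

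$$\sum_{c\in U'}x_c\sum_{j,\gamma}A(\gamma,c)^2\psi(\gamma,j)=\Omega\Big(\frac1{QP^2}\Big).$$

If $\psi(\gamma,j)>0$, both members of $j$ lie in $K_v$ for every page $v$ counted in $A(\gamma,c)$. For fixed $c$, each page is counted for at most one $\gamma$. Hence $T_j(c)\ge\frac1{4e}\sum_{\gamma:\,\psi(\gamma,j)>0}A(\gamma,c)$, and (10) follows.

*Step 4: The test.* Consider the restriction of $H$ to $U$. Let $\mathcal W$ be spanned by $\mathbf 1_U$ and by eigenvectors for its $k$ largest eigenvalues, or for all of them if there are fewer. By (6), every orthogonal projection $\Pi$ of rank at most $k+1$ supported on $U$ has $\mathrm{tr}(H\Pi)=O(\theta)$. In particular, the remaining eigenvalues are $O(\theta/k)$.

Given the pool, choose vectors $f_j\perp\mathcal W$ supported on $U$, with $\sum_jf_j(c)^2\le1$ for every $c$, so as to maximize

$$\Gamma=\sum_j\langle f_j,T_j\rangle\ge0 .$$

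Let $\xi=\sum_{j=\{a,b\}}\sigma_a\sigma_bf_j$. Bonami's inequality [17] bounds the $t$-norm of a quadratic polynomial in random signs by $t-1$ times its 2-norm, so $\xi$ is a test. It has $\bar\xi=0$ and $\mathbb E\langle\xi,H\xi\rangle=O(\theta)$. Lemma 1 gives $\mathbb E\Gamma=\mathbb E\langle\mu,\xi\rangle=O(\theta)$. We can thus fix a pool satisfying both (10) and $\Gamma=O(\theta)$.

By duality of finite-dimensional norms, there are $\omega_j\in\mathcal W$ with

$$\Gamma=\sum_{c\in U}x_c\Big(\sum_j(T_j(c)-\omega_j(c))^2\Big)^{1/2}.$$

Let $U'$ consist of the nodes of $U$ where the square root is at most $\Gamma/(\beta'k)$. Then $x(U\setminus U')\le\beta'k$. Let $\Pi$ project onto $\{\omega\mathbf 1_{U'}:\omega\in\mathcal W\}$. By Pythagoras and (9),

$$\sum_j\|T_j\mathbf 1_{U'}\|^2\le\sum_j\|(T_j-\omega_j)\mathbf 1_{U'}\|^2+\sum_j\|\Pi T_j\|^2\le\frac{\Gamma^2}{\beta'k}+h\,\mathrm{tr}(H\Pi)=O\Big(\frac{\theta^2P}k\Big).$$

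Comparing with (10) gives $\theta^2=\Omega(k/(QP^3))$. □

## 3 Lower Bounds

We give a randomized gap-preserving reduction from the following problem.

**Unique Games:**
INSTANCE: A bipartite multigraph in which all left vertices have the same degree, an alphabet $\Sigma$, and a permutation $\pi_{vw}$ of $\Sigma$ for each edge $(v,w)$.
GOAL: Label the vertices so as to maximize the fraction of edges on which $\pi_{vw}$ maps the label of $v$ to that of $w$.

The UGC [10] states that for each $\delta>0$ there is a constant alphabet for which it is $\mathcal{NP}$-hard to distinguish value at least $1-\delta$ from value at most $\delta$. Left regularity may be assumed by [11].

We need the following theorem of Mossel, O'Donnell and Oleszkiewicz. Here $\mathrm{Stab}_\rho$ is noise stability and $\mathrm{Inf}^{\le K}$ is low-degree influence. We have replaced the Gaussian stability in their statement by its standard hypercontractive upper bound [17].

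**Theorem 2 ([15]).** *For every $f\ge2$ and $0\le\rho<1$ there are $\tau,K>0$ with the following property. Give $2^\Sigma$ the measure that includes each element independently with probability $1/f$. If $F:2^\Sigma\to[0,1]$ has $\mathrm{Inf}^{\le K}_\lambda(F)\le\tau$ for all $\lambda\in\Sigma$, then*

$$\mathrm{Stab}_\rho(F)\le(\mathbb EF)^{2/(1+\rho)}+f^{-2}.$$

**Lemma 4.** *Fix integers $b\ge2$ and $L\ge1$, and put $q=b^L$ and $m=\lceil2\ln q\rceil$. There is $\delta>0$ such that, for any fixed alphabet, a randomized polynomial time reduction maps Unique Games to instances of $k$-BAP with depth $L+2$ and $|E|\le3q^2bm^2k$, and*

*(i) if the game has value at least $1-\delta$, then $g^*\ge1-1/q$;*

*(ii) if the game has value at most $\delta$, then $g^*\le1-1/e+O(\sqrt L/q)$ with probability at least $0.9$, where the implied constant is absolute.*

*Proof.* Put $f=qm$ and $\nu=qbm$. Note that $f\le e^m$ and $L\le m$.

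*Gadgets.* There is one gadget $(v,y)$ for each left vertex $v$ and each $y\in[q]^\Sigma$. Let $T$ be the number of gadgets. A gadget has $q$ *slots*. For each edge $(v,w)$ and each $t\in[m]^\Sigma$, slot $a$ contains $\nu q$ copies of the tuple

$$\big((w,\pi_{vw}(Z_1)),\dots,(w,\pi_{vw}(Z_m))\big),\qquad Z_j=\{\lambda:y_\lambda=a,\ t_\lambda=j\}.$$

Every slot contains the same number $n$ of tuples. An occurrence of $(w,Z)$ in a tuple is called a *stub* of type $(w,Z)$. Set $k=Tn/\nu$, so that $k\ge Tq$.

*Clones.* For each type, create one node, called a *clone*, per $\nu$ stubs. Distribute the stubs of that type uniformly at random among its clones, with $\nu$ to each. There are $kf$ clones. The root has one child, and this child links to all clones.

*Network.* In each gadget and for $i=1,\dots,L$, split the slots into consecutive blocks of $b^i$. Create $nb^{i-1}$ nodes of *level* $i$ for each block, and join them as follows.

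- At level 1, match the $n$ nodes of a block with the $n$ tuples of each of its $b$ slots. A node receives a link from the owner of each stub in its tuples.
- At level $i\ge2$, each node receives one link from each of the $b$ sub-blocks at level $i-1$, in such a way that every node of level $i-1$ has out-degree $b$.

All these choices are uniform and independent. Parallel links are merged. Each level has $N=Tnb^{L-1}$ nodes, and the access probability is uniform on level $L$. Nodes of level $i$ are at distance $i+2$ from the root, and

$$|E|\le1+kf+kf\nu+(L-1)Nb\le3kf\nu=3q^2bm^2k .$$

The gain of a set of clones is the fraction of level $L$ that it reaches.

(i) Take $\delta\le1/q$ and a labeling of value at least $1-\delta$. Bookmark every clone of each type $(w,Z)$ for which $Z$ contains the label of $w$. For a fixed gadget, edge and $t$, exactly one pair $(a,j)$ gives such a type. The chosen clones thus own $Tn$ stubs, and there are exactly $k$ of them.

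In gadget $(v,y)$, consider slot $y_\lambda$, where $\lambda$ is the label of $v$. Each of its tuples that comes from a satisfied edge contains a chosen stub. Every level-$L$ node of the gadget descends from exactly one tuple of this slot, and all these tuples have equally many such descendants. The gain is therefore at least $1-\delta$.

(ii) A bookmark at level $i\ge1$ gains at most $(i+1)b^{L-i}/N\le2/(k\nu)$. All such bookmarks together gain $O(1/q)$, and the root and its child gain nothing. It suffices to bound the gain of every set $B$ of $k$ clones. There are at most $(ef)^k\le e^{(m+1)k}$ such sets. Fix one before the random choices are made, and put $z=4mk$.

*The game.* Let $\beta_w(Z)$ be the fraction of the clones of type $(w,Z)$ that lie in $B$. Put $F_v(Z)=\mathbb E_w\,\beta_w(\pi_{vw}(Z))$, averaging over the edges at $v$. Apply Theorem 2 with

$$\rho=\frac{1-1/q}{m(1-1/f)}\le\frac1m .$$

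Call $v$ *heavy* if $\mathbb EF_v>4/f$. Among the other left vertices, call $v$ *influential* if some low-degree influence of $F_v$ exceeds $\tau$, and *ordinary* otherwise. A gadget inherits the name of its vertex.

If $\delta<\tau^2/(4Kq)$, at most a $1/q$ fraction of the left vertices are influential. To see this, use the decoding of [12]. Label each influential $v$ by an influential coordinate. By convexity, on at least a $\tau/2$ fraction of its edges, the corresponding coordinate has low-degree influence at least $\tau/2$ in $\beta_w$. Each $w$ has at most $2K/\tau$ such coordinates. Choosing one at random satisfies, in expectation, at least a $\tau^2/(4K)$ fraction of the edges at each influential vertex.

For a slot $a$ of gadget $(v,y)$, let $Y_a$ count its stubs owned by $B$. Then $\mathbb EY_a/n$ is $m$ times the mean of $F_v(Z)$, where $Z$ keeps each element of $y^{-1}(a)$ with probability $1/m$. For random $y$, two conditionally independent choices of $Z$ are $1/f$-biased and $\rho$-correlated. So for ordinary $v$,

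$$\mathbb E_y\sum_a(\mathbb EY_a/n)^2=qm^2\,\mathrm{Stab}_\rho(F_v)\le qm^2\,\frac{16f^{2/m}+1}{f^2}=O(1/q).\tag{11}$$

For heavy $v$, we have $\mathbb E_y\sum_a\mathbb EY_a/n=f\,\mathbb EF_v>4$.

*The clones.* A hypergeometric variable $Y$ satisfies

$$\mathbb Ee^{uY}\le\exp\big((e^u-1)\mathbb EY\big)\quad\text{for all real }u,\tag{12}$$

by Hoeffding's comparison with the binomial distribution [8]. The sum $Y$ of the $Y_a$ over any fixed set of slots is a sum of independent hypergeometric variables, one for each type, so it also satisfies (12). Hence each of the events $Y\ge2\mathbb EY+z$ and $Y\le\mathbb EY/2-z$ has probability at most $e^{-z}$.

There are at most $2^k$ sets of slots. Except with probability $(2^k+1)e^{-z}$, we therefore have

$$\sum_{\text{all slots}}(Y_a-2\mathbb EY_a)_+\le z,\qquad\sum_{\text{heavy gadgets}}\Big(2-\sum_aY_a/n\Big)\le z/n.\tag{13}$$

Fix an assignment of stubs satisfying (13), and note that $z/(Tn)=4/(qb)$. Let $\chi_a\le\min\{1,Y_a/n\}$ be the fraction of the tuples in slot $a$ that have a stub owned by $B$. Considering $Y_a\le4\mathbb EY_a$ and $Y_a>4\mathbb EY_a$ separately gives

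$$\chi_a^2\le16(\mathbb EY_a/n)^2+2(Y_a-2\mathbb EY_a)_+/n .$$

By (11) and (13),

$$\Xi:=\frac1T\sum_{\text{ordinary gadgets}}\ \sum_a\chi_a^2=O(1/q).\tag{14}$$

*The network.* Over the random network, the expected fraction of a gadget's last level reached by $B$ is

$$1-\prod_a(1-\chi_a)\le1-e^{-\sum_a\chi_a}+\sum_a\chi_a^2\le\Big(1-\frac2e+\frac1e\sum_a\frac{Y_a}n\Big)+\sum_a\chi_a^2 .\tag{15}$$

The last step uses the tangent to $1-e^{-u}$ at $u=1$. The expression in parentheses is positive. Its average over all gadgets is exactly $1-1/e$, because $B$ owns $k\nu=Tn$ stubs.

Count all heavy and influential gadgets as fully reached. By (13) and the bound on influential vertices, this exceeds their share of that average by $O(1/q)$. Together with (14) and (15), this gives an upper bound on $g(B)$ whose expectation is at most $1-1/e+O(1/q)$. It remains to bound the upward deviation of the ordinary gadgets.

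Expose their networks level by level, adding one sub-block at a time to its block. At level 1 the sub-blocks are the slots. Suppose that in a block of $n_i=nb^{i-1}$ nodes, a fraction $\chi$ is already reached, and the next sub-block has reached fraction $\chi'$. This sub-block reaches a uniformly random set of $\chi'n_i$ nodes of the block. Its overlap $Y$ with the nodes already reached is hypergeometric with mean $\chi\chi'n_i$.

The conditional expected gain changes by $\kappa(\mathbb EY-Y)/(n_iT)$. Here $\kappa\in[0,1]$ is the product of the unreached fractions of the other current parts of the gadget, and is known before the step. By (12), for $u\ge0$ this increment has conditional moment generating function at most

$$\exp\Big(\frac{u^2}2\cdot\frac{\chi\chi'}{n_iT^2}\Big).$$

A reached fraction never exceeds the sum of $\chi_a$ over the slots feeding it. Within one block, the sum of the products $\chi\chi'$ is therefore at most $(\sum_a\chi_a)^2\le b^i\sum_a\chi_a^2$. Over all steps, the sum of $\chi\chi'/(n_iT^2)$ is always at most

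$$\sum_{i=1}^L\frac{b^i\,\Xi}{n_iT}=\frac{Lb\,\Xi}{k\nu}=O\Big(\frac L{kq^2m}\Big).$$

By the exponential Markov inequality, the total upward deviation is $O\big(\sqrt{zL/(kq^2m)}\big)=O(\sqrt L/q)$, except with probability $e^{-z}$.

The total failure probability over all sets $B$ is at most $e^{(m+1)k}(2^k+2)e^{-4mk}<0.1$. □

**Theorem 3.** *Assume the UGC and $\mathcal{NP}\not\subseteq\mathcal{BPP}$. There are constants $C$ and $C_L$, for $L\ge1$, such that no randomized polynomial time algorithm for $k$-BAP with $|E|\le sk$ has expected ratio*

*(i) $1-1/e+C_L(\log^2s/s)^{L/(2L+1)}$ at depth $L+2$, or*

*(ii) $1-1/e+Cs^{-1/2}\log^{3/2}s$ at depth $O(\log s)$.*

*Here $s$ is any sufficiently large constant, depending on $L$ in (i).*

*Proof.* For (i), take the largest $b$ with $3q^2bm^2\le s$ in Lemma 4. Then $q=\Omega_L\big((s/\log^2s)^{L/(2L+1)}\big)$. For (ii), take $b=2$ and the largest such $L$. Then $q=\Omega(\sqrt s/\log s)$ and $L=O(\log s)$.

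Choose the constants large enough. In case (i) of Lemma 4, an algorithm with the stated ratio then has expected gain at least $1/q$ above the bound in case (ii). Gains in these instances are $O(1)$, so a constant number of repetitions distinguishes the two cases with bounded error. □

**Corollary 1.** *Under the same assumptions, let $L\ge1$ and $2L'+1>3^L$. For every sufficiently large constant $s$, the ratio that* TwoStage *guarantees at depth $L+2$ with $|E|\le sk$ cannot be guaranteed in randomized polynomial time at depth $L'+2$ with $|E|\le sk$.*

*Proof.* The condition is equivalent to $L'/(2L'+1)>(1-3^{-L})/2$. Apply Theorems 1 and 3. □

For example, depth four is harder than depth three, and depth seven is harder than depth four.

## 4 Conclusion

We have bounded the improvement over $1-1/e$ that is possible for bookmark assignment with $s$ links per bookmark. Under the UGC and $\mathcal{NP}\not\subseteq\mathcal{BPP}$, it is $s^{-1/3}$ at depth three and $s^{-1/2}$ at unrestricted depth, up to polylogarithmic factors. No fixed depth is as hard as the general case.

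The exact exponent for each fixed depth of at least four remains open. At depth four, our bounds place it between $2/5$ and $4/9$. It would also be of interest to prove Theorem 3 without the UGC, or by a deterministic reduction. The near-optimal two-prover games of Minzer and Zheng [13] are a possible starting point for removing the UGC.

## References

1. A. Ageev and M. Sviridenko. Pipage rounding: a new method of constructing algorithms with proven performance guarantee. *J. Comb. Optim.* **8** (2004)
2. Y. Asahiro, E. Miyano, T. Murata, and H. Ono. On approximation of bookmark assignments. *LNCS* **4708**, pp. 115–124 (2007)
3. B. Barak et al. Beating the random assignment on constraint satisfaction problems of bounded degree. In *Proc. APPROX-RANDOM* (2015)
4. S. Dughmi, T. Roughgarden, and Q. Yan. From convex optimization to randomized mechanisms: toward optimal combinatorial auctions. In *Proc. STOC* (2011)
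5. U. Feige. A threshold of ln n for approximating set cover. *J. ACM* **45** (1998)
6. M. Feldman, J. Naor, and R. Schwartz. A unified continuous greedy algorithm for submodular maximization. In *Proc. FOCS* (2011)
7. Y. Filmus, R. Schwartz, and A. V. Smal. Separating coverage and submodular: maximization subject to a cardinality constraint. In *Proc. IPCO* (2025). arXiv:2411.05553
8. W. Hoeffding. Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* **58** (1963)
9. M. Jaggi. Revisiting Frank–Wolfe: projection-free sparse convex optimization. In *Proc. ICML* (2013)
10. S. Khot. On the power of unique 2-prover 1-round games. In *Proc. STOC* (2002)
11. S. Khot and O. Regev. Vertex cover might be hard to approximate to within 2−ε. *J. Comput. Syst. Sci.* **74** (2008)
12. S. Khot, G. Kindler, E. Mossel, and R. O'Donnell. Optimal inapproximability results for MAX-CUT and other 2-variable CSPs? *SIAM J. Comput.* **37** (2007)
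13. D. Minzer and K. Z. Zheng. Near optimal alphabet-soundness tradeoff PCPs. In *Proc. STOC* (2024)
14. G. Last and M. Penrose. *Lectures on the Poisson Process*. Cambridge University Press (2017)
15. E. Mossel, R. O'Donnell, and K. Oleszkiewicz. Noise stability of functions with low influences: invariance and optimality. *Ann. Math.* **171** (2010)
16. G. Nemhauser, L. Wolsey, and M. Fisher. An analysis of approximations for maximizing submodular set functions I. *Math. Program.* **14** (1978)
17. R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press (2014)
18. L. Trevisan. Non-approximability results for optimization problems on bounded degree instances. In *Proc. STOC* (2001)
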